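# Finding Planted Partitions Below the Spectral Threshold in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a nearly linear time algorithm for the planted partition model with $n$ vertices, a constant gap between the edge probabilities $p$ and $q$, and any number of clusters of any sizes. Bshouty and Long showed that clusters of size $\Omega(\max\{qn,\log n\})$ can be recovered exactly in nearly linear time. We replace $qn$ by $(qn)^{1/3}$ whenever $q\le n^{-1/4}$, and by essentially $q\sqrt n$ for larger $q$. For every $q=n^{-a}$ with $0<a<1$, this is polynomially smaller than the spectral threshold $\sqrt{qn}$. The algorithm is not told $p$, $q$, or the sizes of the clusters. We also prove that, in sparse graphs, no algorithm that grows a cluster from one of its vertices, in time nearly linear in the volume of that cluster, can improve on the cube root.

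## 1. Introduction

This paper asks how small a cluster can be found in a noisy similarity graph when there is little more time available than it takes to read the graph. The question arises in tasks such as near-duplicate detection, where the clusters are numerous and of very different sizes, and a vertex may have many more spurious neighbors than genuine ones.

We work in the *planted partition* model (Condon & Karp, 2001; McSherry, 2001). Two vertices are joined with probability $p$ if they share a cluster, and with probability $q$ if they do not. For $p\ge1/2$, the Subsquare algorithm of Bshouty and Long (2010) recovers every cluster of size $\Omega(\max\{qn,\log n\})$ in nearly linear time. Their lower bound for the term $qn$ is proved at $p=q$, so it leaves open what happens when $p$ and $q$ are separated. We show that much smaller clusters can then be found. If $q=n^{-a}$, the exponent of the required size drops from $1-a$ to $\max\{(1-a)/3,\ 1/2-a\}$. Some examples, ignoring logarithms, follow.

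| $q$ | Subsquare | spectral threshold $\sqrt{qn}$ | this paper |
|---|---|---|---|
| $n^{-1/2}$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ |
| $n^{-1/4}$ | $n^{3/4}$ | $n^{3/8}$ | $n^{1/4}$ |
| $n^{-1/10}$ | $n^{9/10}$ | $n^{9/20}$ | $n^{2/5}$ |

Ailon, Chen and Xu (2015), Mukherjee, Peng and Zhang (2023), and Zurek and Chen (2024) studied the recovery of large clusters in the presence of small ones. For a constant gap, the best of their guarantees is $\Omega(\sqrt{n\log n})$, obtained by semidefinite programming. We match it in nearly linear time for constant $q$, and improve it whenever $q=o(1)$. For clusters of equal size, Chen and Xu (2016) showed that a convex program reaches size $O(\sqrt{qn}+\log n)$. For constant $q$, this is smaller than our bound by a factor $\sqrt{\log n}$. They also showed that counting the common neighbors of all pairs reaches size $O(q\sqrt{n\log n}+\log n)$. These guarantees do not come with a nearly linear running time.

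Other nearly linear time algorithms handle a bounded number of clusters (Abbe & Sandon, 2015; Wang et al., 2020), or a single hidden cluster of size $\Omega(\sqrt{qn})$ (Deshpande & Montanari, 2015; Hajek et al., 2018).

With more time, the spectral threshold is known not to be a barrier. Chin et al. (2025) and Carpentier, Giraud and Verzelen (2025) go below it, for uniformly random cluster labels, by counting paths, cliques and other subgraphs in polynomial time. Gösgens and Dreveton (2025) recover clusters of logarithmic size when $q=o(n^{-4/5})$, under restrictions on the other sizes, in time proportional to the sum of the squared degrees. To our knowledge, ours is the first nearly linear time guarantee for arbitrary partitions that is polynomially below $\sqrt{qn}$.

Our algorithm, Subclique, samples a few vertices from each cluster and lists the small cliques in the sample. It ranks the extensions of each clique by their numbers of common neighbors in a second sample. Several ingredients come from work on planted cliques: ranking by degree (Kučera, 1995), passing to the common neighborhood of a guessed clique (Alon et al., 1998), and subsampling followed by completion from logarithmically many vertices (Dekel et al., 2014; Mardia et al., 2020). The difficulty with an arbitrary partition is that a sample dense enough for the small clusters contains too many cliques from the large ones. We therefore remove clusters in decreasing order of size, as in the peeling strategy of Ailon et al. (2015). To make the removal exact without knowing $p$ or $q$, we use a cheap test on candidate sets that is sound for all sets simultaneously. Cole, Friedland and Reyzin (2017) used simultaneous spectral bounds for a related purpose.

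## 2. The Problem and Results

### 2.1. Planted partition model

A set $V$ of $n\ge2$ vertices is partitioned arbitrarily into *clusters*. In a $(p,q)$-*clustered* graph $G$, each pair within a cluster is an edge with probability $p$, and each other pair with probability $q$, all independently. The graph has $m$ edges and is given by adjacency lists.

We write $C(v)$ for the cluster of $v$, and $\deg(v,X)$ for the number of neighbors of $v$ in $X$. The set of common neighbors of the vertices of $K$ is $N(K)$, with $N(\emptyset)=V$. Let $A$ be the adjacency matrix and $J$ the all-ones matrix. Let $P_{uv}=p$ if $C(u)=C(v)$, including when $u=v$, and $P_{uv}=q$ otherwise. A subscript $X$ denotes the principal submatrix on $X$, and $\|\cdot\|$ is the spectral norm.

Fix rational constants $0<q_0<p_0\le1$ and $0<\varepsilon\le1/12$, and an integer $r_0\ge3$. We assume that
$$0\le q\le q_0<p_0\le p\le 1 .$$
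All other constants depend only on these four. For a confidence parameter $0<\delta\le1/2$, put $\Lambda=\lceil\ln(n/\delta)\rceil$. The notation $\tilde O$ hides a constant power of $\Lambda$.

### 2.2. The Algorithm

Set
$$\theta=\frac{p_0+q_0}2,\quad \gamma=\frac{p_0-q_0}2,\quad \eta=\frac{\gamma^2}8,\quad \beta=\frac{q_0}{p_0},\quad \lambda=\frac{1+\beta}2,\quad L=c_2\Lambda .$$
The analysis chooses large integers $c_1,\dots,c_6$, in that order.

A set $S$ of $L$ vertices is a *core* if the average $\alpha$ of the entries of $A_S$ satisfies
$$\alpha\ge\theta\qquad\text{and}\qquad\|A_S-\alpha J\|\le2\eta L .$$
Given $A_S$, this can be decided in $\tilde O(1)$ time, by testing whether the rational matrix $4\eta^2L^2I-(A_S-\alpha J)^2$ is positive semidefinite.

At any moment, some of the vertices are *active*. Let $\Gamma(X)$ be the set of active $v$ with $\deg(v,X)\ge\theta|X|$. It is computed by scanning the adjacency lists of the members of $X$.

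---

The input is $G$, $\delta$, and a budget $B$. Start with $\mathcal F=\emptyset$. For $s=n,\lambda n,\lambda^2n,\dots$, as long as $s\ge c_5\Lambda$, perform *round $s$*:

1. Declare a vertex active unless it lies in a member of $\mathcal F$ of size greater than $s$.
2. Form $R$ by sampling active vertices independently with probability $c_3\Lambda/s$.
3. For each $r\in\{1,\dots,r_0\}$ and each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge1/n$, form $W$ by sampling the active vertices outside $R$ independently with probability $\rho$. Then perform the following *search*. For each ordered $r$-clique $K$ in $R$:
   - (a) Compute $Z(K,x)=|N(K\cup\{x\})\cap W|$ for every $x\in N(K)\cap R$.
   - (b) If there are fewer than $L$ such $x$, go to the next $K$. Otherwise let $S(K)$ consist of the $L$ with the largest scores $Z(K,x)$.
   - (c) If $S(K)$ is a core and no member of $\mathcal F$ contains more than half of it, compute $\Gamma(\Gamma(S(K)))$. Add this set to $\mathcal F$ if it is nonempty and disjoint from the present members.

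Each search with $r=1$ is run a second time, with its scores computed by fast matrix multiplication. A search is abandoned after $\Lambda^{c_6}(n+B)$ steps, not counting evaluations of $\Gamma$. The whole algorithm stops if it has spent $c_6(m+n\Lambda^2)$ steps evaluating $\Gamma$. The output is $\mathcal F$, with the remaining vertices as singletons.

*Figure 1.* Algorithm Subclique.

---

The second run uses the following result: for every $\varepsilon>0$, two $t\times t$ matrices of zeros and ones can be multiplied over the integers in $O(t^{9/4+\varepsilon})$ time (OpenAI, 2026; see Pass, 2026, for a construction in integer arithmetic). It is needed only for the third line of (1) and for the bound $T_*$ below.

### 2.3. Main results

Define
$$\tau=\begin{cases}(qn)^{1/3}&\text{if } q\le n^{-1/4},\\ q\sqrt n&\text{if } n^{-1/4}<q\le n^{-1/6},\\ \max\{q\sqrt{n\Lambda},\ n^{1/3+\varepsilon}\}&\text{if } q>n^{-1/6}.\end{cases}\tag{1}$$
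The term $n^{1/3+\varepsilon}$ matters only in the window $n^{-1/6}<q<n^{-1/6+\varepsilon}$.

**Theorem 1** *There is a constant $c$ for which the following holds. With $B=7c_1(m+\Lambda)$, Subclique runs in $\tilde O(m+n)$ time on every input. If $G$ is a $(p,q)$-clustered graph then, with probability at least $1-\delta$, every output cell with more than one vertex is a cluster, and every cluster $C$ with*
$$|C|\ge c\max\{\tau,\Lambda\}$$
*is an output cell.*

We always have $\tau=O(\max\{qn,\Lambda\})$. The guarantee for Subsquare is empty unless $q$ is at most a small constant, so the choice $p_0=1/2$, $q_0=1/4$ covers its whole range.

Theorem 1 follows from a tradeoff between time and cluster size. Writing $\nu=n/k$, let
$$T_r(k)=\frac{qn^2}k+(1+\nu q^{r+1})\sum_{i=1}^r\nu^{i+2}q^{i(i+3)/2},\qquad T_*(k)=\frac{qn^2}k+(1+\nu q^2)\,\nu^{9/4+\varepsilon}.$$

**Theorem 2** *Subclique runs in $O(m)+\tilde O(n+B)$ time on every input. There is a constant $c'$ such that, if $G$ is a $(p,q)$-clustered graph, then with probability at least $1-\delta$ the following hold for all $B$ simultaneously. Every member of $\mathcal F$ is a cluster, and $\mathcal F$ contains all clusters of size at least $k$ whenever, for some $r\le r_0$,*
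$$k\ge c'\max\Big\{\Lambda,\sqrt{q^{r+1}n\Lambda}\Big\}\qquad\text{and}\qquad T_r(k)\le B.\tag{2}$$
*For $r=1$, one may use $T_*$ in place of $T_1$.*

We note three further consequences.

- **Linear dependence on $m$.** For $x\ge1$, each of these functions satisfies $T(xk)\le T(k)/x$. Dividing the budget in Theorem 1 by a power of $\Lambda$ therefore gives time $O(m)+\tilde O(n)$, at the cost of a power of $\Lambda$ in the cluster size.
- **No fast matrix multiplication.** We have $T_1(k)\le3qn^2$ when $k\ge\max\{1,(qn)^{1/3},q^{3/4}\sqrt n\}$. So, without fast multiplication, Theorem 1 holds with $q^{3/4}\sqrt n+q\sqrt{n\Lambda}$ in the third line of (1). For $q=n^{-a}$ with $a>0$, this is still polynomially below $\sqrt{qn}$.
- **Smaller clusters.** If $q\le n^{-1/3}$, take $r=2$. For any $k\ge c'\Lambda$, the budget $qn^2/k+4q^2n^3/k^3$ then recovers all clusters of size at least $k$.

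## 3. The analysis

We first show that any core leads to an exact cluster. We then show that each round finds a core in each of its largest clusters, and does so quickly.

We write "w.h.p." for "except with probability at most $e^{-b\Lambda}$". The constant $b$ is fixed first, and is large enough that the $n^{O(r_0)}$ events below all hold with probability at least $1-\delta$. By Bernstein's inequality, a sum $X$ of independent indicators satisfies, w.h.p.,
$$|X-\mathbf EX|=O\big(\sqrt{\Lambda\,\mathbf EX}+\Lambda\big),\quad\text{and hence}\quad \tfrac12\mathbf EX-O(\Lambda)\le X\le2\,\mathbf EX+O(\Lambda).\tag{3}$$

**Lemma 3** *If $c_1$ is large enough then, w.h.p.:*

*(a) $\|(A-P)_X\|\le c_1\sqrt{|X|\Lambda}$ for every nonempty $X\subseteq V$;*

*(b) $|((A-P)\mathbf 1_C)_v|\le c_1\sqrt{|C|\Lambda}$ for every cluster $C$ and vertex $v$;*

*(c) $\deg(v)\le2(qn+|C(v)|)+c_1\Lambda$ for every $v$, and $qn^2\le c_1(m+\Lambda)$.*

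**Proof:** Parts (b) and (c) follow from (3) and a union bound, using $\mathbf Em\ge qn^2/4$.

For (a), let $y$ be a unit vector supported on $X$. Then
$$y^\top(A-\mathbf EA)y=\sum_{u<v}2y_uy_v(A_{uv}-P_{uv}).$$
The squared ranges of the summands add up to at most 2. By Hoeffding's inequality, the sum exceeds $t$ in absolute value with probability at most $2e^{-t^2}$.

The unit sphere of $\mathbb R^X$ has a $1/4$-net of at most $9^{|X|}$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net. Take $t^2=b'|X|\Lambda$. The failure probability, summed over all $X$, is at most $\sum_{j\ge1}2(9n)^je^{-b'j\Lambda}$. This is at most $e^{-b\Lambda}$ for a large constant $b'$. Finally, $\|\mathbf EA-P\|\le1$. ■

**Definition 4** *Call $G$* typical *if it satisfies (a), (b) and (c).*

Choose $c_2\ge2c_1^2/\eta^2$. In a typical graph,
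$$\|(A-P)_X\|\le\eta L\quad\text{whenever }|X|\le2L,\tag{4}$$
$$|((A-P)\mathbf 1_C)_v|\le\eta|C|\quad\text{for all $v$ and all clusters with }|C|\ge L/2.\tag{5}$$

**Lemma 5** *Let $G$ be typical. Any $L$ vertices from one cluster form a core. Conversely, for every core $S$ there is a cluster $C$ with $|S\setminus C|\le\gamma L/2$.*

**Proof:** If $S$ lies in one cluster, then $\|A_S-pJ\|\le\eta L$ by (4). Hence $|\alpha-p|\le\eta$, and both conditions on a core follow.

Now let $S$ be a core, so that $\|P_S-\alpha J\|\le3\eta L$. The clusters cut $S$ into pieces. Suppose that every piece has fewer than $(1-\gamma/2)L$ vertices. If some piece has at least $L/3$ vertices, let $X$ be that piece. Otherwise, form $X$ by adding pieces until its size first reaches $L/3$, so that $|X|<2L/3$.

Since $\gamma\le1/2$, in either case both $X$ and $Y=S\setminus X$ have at least $\gamma L/2$ vertices. No cluster meets both sets, so
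$$\|P_S-\alpha J\|\ge(\alpha-q)\sqrt{|X||Y|}\ge\gamma^2L/2=4\eta L,$$
a contradiction. ■

**Lemma 6** *Let $G$ be typical, and let the active set be a union of clusters. If $S$ is a core of active vertices and $C$ is the cluster given by Lemma 5, then $|\Gamma(S)\triangle C|\le\gamma^2L/16$ and $\Gamma(\Gamma(S))=C$.*

**Proof:** The cluster $C$ meets $S$, so it is active. For $v\in C$ we have $(P\mathbf 1_S)_v\ge p(1-\gamma/2)L\ge(\theta+\gamma/2)L$. For $v\notin C$ we have $(P\mathbf 1_S)_v\le qL+\gamma L/2\le(\theta-\gamma/2)L$.

Put $U=\Gamma(S)$. Every $v\in U\triangle C$ then has $|((A-P)\mathbf 1_S)_v|\ge\gamma L/2$. Let $Y$ consist of $\min\{L,|U\triangle C|\}$ of these vertices. Applying (4) to $S\cup Y$ gives
$$|Y|\,\gamma^2L^2/4\le\|(A-P)_{S\cup Y}\|^2L\le\eta^2L^3 .$$
Thus $|Y|\le\gamma^2L/16<L$, which proves the first claim.

Since $|C|\ge3L/4$, we get $|U\triangle C|\le\gamma|C|/24$. By (5), the quantity $\deg(v,C)-\theta|C|$ is at least $(\gamma-\eta)|C|$ for $v\in C$, and at most $-(\gamma-\eta)|C|$ for $v\notin C$. Replacing $C$ by $U$ changes it by at most $|U\triangle C|$, which does not change its sign. Hence $\Gamma(U)=C$. ■

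By induction, on a typical graph every set added to $\mathcal F$ is a cluster, and the active set is always a union of clusters.

**Definition 7** *Let $V_s$ be the union of the clusters of size at most $s$. Suppose that the sampling coins for all vertices and all rounds are tossed in advance. The* ideal round $s$ *uses these coins, takes $V_s$ as its active set, and has no time limits. In this round, write*
$$\nu=n/s,\qquad g_0=1+\nu,\qquad g_i=1+\nu q^i\quad(i\ge1).$$
*Call $(s,r)$* feasible *if $c_4g_{r+1}\Lambda\le s$. Its* designated search *is the search of the ideal round with this $r$ and with the value of $\rho$ satisfying*
$$c_4g_{r+1}\Lambda\le\rho s<2c_4g_{r+1}\Lambda .\tag{6}$$

The set $V_s$ is not random, so the samples of an ideal round are independent of $G$.

**Lemma 8** *Let $(s,r)$ be feasible, and let $C$ be a cluster with $\lambda s<|C|\le s$. W.h.p., the designated search has a clique $K$ with $S(K)\subseteq C$.*

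**Proof:** Let $X_0=C\cap R$. For large $c_3$, (3) gives $c_3\Lambda/4\le|X_0|\le2c_3\Lambda$. For $i=1,\dots,r$, let $v_i$ be the first vertex of $X_{i-1}$ in a fixed order, and let $X_i$ be the set of its neighbors in $X_{i-1}$. Each step examines new pairs, so (3) gives $|X_i|\ge p_0|X_{i-1}|/2-O(\Lambda)$, with a constant that does not depend on $c_3$. For large $c_3$, we obtain a clique $K=(v_1,\dots,v_r)$ in $C\cap R$ with at least $L$ common neighbors in $C\cap R$.

Condition on $R$ and the edges inside $R$. This fixes $K$ and $N(K)\cap R$. Put $\pi_w=p^r$ for $w\in C$, and $\pi_w=q^r$ otherwise. For $x\in N(K)\cap R$, the score $Z(K,x)$ is a sum of independent indicators, one for each $w\in V_s\setminus R$, and
$$\mathbf EZ(K,x)=\rho q\sum_{w\in V_s\setminus R}\pi_w+\rho(p-q)\sum_{w\in C(x)\setminus R}\pi_w .$$
The first term does not depend on $x$. If $x\notin C$, the last sum is at most $q^rs\le\beta p^rs$. If $x\in C$, and $c_5\ge8c_3/(1-\beta)$, it is at least
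$$p^r(\lambda s-2c_3\Lambda)\ge\beta p^rs+(1-\beta)p^rs/4 .$$
So the means for $x\in C$ exceed those for $x\notin C$ by at least $\kappa\rho s$, where $\kappa=(p_0-q_0)p_0^{r_0}(1-\beta)/4$.

Every mean is at most $\rho(nq^{r+1}+2s)\le2\rho s\,g_{r+1}$. By (3) and (6), w.h.p. each score is within
$$O\big(\sqrt{\rho s\,g_{r+1}\Lambda}+\Lambda\big)=O(\rho s/\sqrt{c_4})$$
of its mean. For large $c_4$, this is less than $\kappa\rho s/2$. Every candidate in $C$ then outranks every candidate outside $C$, and there are at least $L$ candidates in $C$. ■

**Lemma 9** *Let $(s,r)$ be feasible. W.h.p., in the designated search, every $K\subseteq V_s$ of size $i\le r$ satisfies*
$$|N(K)\cap R|=O(\Lambda g_i)\qquad\text{and}\qquad|N(K)\cap W|=O(\Lambda g_{r+1}g_i).$$

**Proof:** At most $is$ vertices of $V_s$ share a cluster with a member of $K$. Each other vertex is a common neighbor with probability $q^i$. Hence $\mathbf E|N(K)\cap V_s|=O(sg_i)$. A vertex enters $R$ with probability $O(\Lambda/s)$, and enters $W$ with probability $O(\Lambda g_{r+1}/s)$. For fixed $K$, each of the two counts is a sum of independent indicators. Apply (3) and a union bound over $K$. ■

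**Lemma 10** *Suppose that $G$ is typical and the bounds of Lemma 9 hold. Apart from evaluations of $\Gamma$, the designated search takes $\tilde O(n+T_r(s))$ time. For $r=1$, its second run takes $\tilde O(n+T_*(s))$ time.*

**Proof:** The set $R$ has $\tilde O(n/s)$ members, each of degree $O(qn+s)$. We read and sort their adjacency lists in $\tilde O(n+qn^2/s)$ time. After this, adjacency to a member of $R$ can be tested by binary search.

We list ordered cliques by depth-first search, keeping $N(K)\cap R$ and $N(K)\cap W$ for the current clique $K$. For cliques of one vertex, these lists have already been read. For a clique $K$ of size $i$, where $1\le i\le r$, we test each $x\in N(K)\cap R$ against both lists. This gives the lists of $K\cup\{x\}$ and, when $i=r$, the score $Z(K,x)$.

By Lemma 9 there are $\tilde O(g_0g_1\cdots g_i)$ such pairs $(K,x)$, and each costs $\tilde O(g_{r+1}g_i)$. The total is
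$$\tilde O\Big(g_{r+1}\sum_{i=1}^rt_i\Big),\qquad\text{where } t_i=g_i\prod_{l=0}^ig_l .$$
This also covers sorting the scores and testing the sets $S(K)$.

If $\nu q^i\ge1$, then $g_l\le2\nu q^l$ for all $l\le i$, so $t_i=O(\nu^{i+2}q^{i(i+3)/2})$. Otherwise $g_i\le2$, so $t_i\le4t_{i-1}$ if $i\ge2$, and $t_i\le8\nu$ if $i=1$. Therefore
$$\sum_{i=1}^rt_i=O\Big(\nu+\sum_{i=1}^r\nu^{i+2}q^{i(i+3)/2}\Big).$$
Since $g_{r+1}\nu\le n+qn^2/s$, the first claim follows.

For $r=1$, the scores are entries of $MM^\top$, where $M$ is the $R\times W$ submatrix of $A$. We have $|R|=\tilde O(\nu)$ and $|W|=\tilde O(g_2\nu)$. After padding, $M$ splits into $\tilde O(g_2)$ square blocks of side $\tilde O(\nu)$. The product thus takes $\tilde O(g_2\nu^{9/4+\varepsilon})$ time. The other steps take $\tilde O(n+qn^2/s+\nu^2)$ time. ■

We can now assemble the proofs of the two theorems.

**Proof of Theorem 2:** There are $O(\log n)$ rounds, with $O(\log n)$ searches in each. The running time follows from the limits in Figure 1.

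With probability at least $1-\delta$, the graph is typical and the conclusions of Lemmas 8 and 9 hold for all feasible pairs and all relevant clusters. This event does not involve $B$, and we assume that it occurs. We have seen that $\mathcal F$ then contains only clusters.

Let $k$ and $r$ satisfy (2), with $c'=\max\{2c_4,c_5\}$. Then $(s,r)$ is feasible for every round $s\ge k$. We show by induction that, in each such round, the active set is $V_s$, and all clusters larger than $\lambda s$ belong to $\mathcal F$ when the round ends. In the first round, the active set is $V=V_n$.

Suppose that the active set has been correct in all rounds up to and including $s$. We first check that the limit on evaluating $\Gamma$ is not reached in these rounds. By Lemma 6 and the test in step (c), each cluster $C$ is computed at most once. Computing it scans the lists of members of $C$ and of at most $2L$ other active vertices. In round $s'$, these other vertices have degree $O(qn+s')$.

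A cluster computed in a round has at least $L/2$ members in that round's sample $R$. So $O(n/L)$ clusters are computed altogether, and $O(|R|/L)=O(n/s')$ are computed in round $s'$. The total cost is
$$O\Big(m+n+\frac nL\cdot Lqn+\sum_{s'}\frac n{s'}\cdot Ls'\Big)=O(m+n\Lambda^2),$$
where we used Lemma 3(c). This is below the limit if $c_6$ is large.

Round $s$ uses the same samples as the ideal round. We have $T_r(s)\le T_r(k)\le B$, or the same inequalities for $T_*$. By Lemma 10, for large $c_6$, the corresponding run of the designated search is completed. By Lemma 8, for each cluster $C$ with $\lambda s<|C|\le s$, it produces a set $S(K)\subseteq C$. This set is a core by Lemma 5, so by Lemma 6 the cluster $C$ is added to $\mathcal F$ unless it is already there. The next active set is therefore $V_{\lambda s}$, completing the induction.

Every cluster of size at least $k$ has its size in $(\lambda s,s]$ for some round $s\ge k$, and so is found. ■

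**Proof of Theorem 1:** Let $k=c\max\{\tau,\Lambda\}$, with $c=(c')^2$, and let $\nu=n/k$. In a typical graph, $B\ge7qn^2$. It suffices to verify (2).

Suppose that $q\le n^{-1/6}$. Then $\tau=\max\{(qn)^{1/3},q\sqrt n\}$, and we take $r=3$. We have
$$\nu^3q^2=qn^2\cdot\frac{qn}{k^3}\le qn^2,\qquad \nu^4q^5=qn^2\cdot\frac{q^4n^2}{k^4}\le qn^2,\qquad \nu q^4\le q^3\sqrt n\le1 .$$
The last two bounds give $\nu^5q^9\le qn^2$, so $T_3(k)\le7qn^2$. Also $q^4n\le k$, so $c'\sqrt{q^4n\Lambda}\le c'\sqrt{k\Lambda}\le k$.

Suppose that $q>n^{-1/6}$. We take $r=1$, for which the first condition in (2) is immediate. Here $1+\nu q^2\le1+q\sqrt n\le2q\sqrt n$, and
$$\nu^{9/4+\varepsilon}\le n^{(2/3-\varepsilon)(9/4+\varepsilon)}\le n^{3/2}.$$
Hence $T_*(k)\le3qn^2$. ■

## 4. Lower bounds

Bshouty and Long (2010) showed that a term of order $\log n$ in the cluster size is necessary. Here we consider the cube root.

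Put $d=qn$. For sparse graphs, the term that limits Theorem 2 is $q^2n^3/k^3=(n/k)(d^2/k^2)$. This amounts to $d^2/k^2$ for each of the $n/k$ clusters that might be present. We show that this much work is needed to find a single cluster, even when one of its vertices is given. The bound is a sparse, seeded analogue of the $n^2/k^2$ bound of Rácz and Schiffer (2020) for pair queries.

A *probe* asks for the degree of a vertex, for a specified entry of its adjacency list, or whether two vertices are adjacent. The lists are in independent uniformly random orders.

**Theorem 11** *Let $p=1$, $0<d=qn\le\sqrt n$ and $k\ge2$. Let the cluster $C$ consist of a known vertex $v$ and a uniformly random set of $k-1$ others, and let all other clusters be singletons. An algorithm that makes at most $Q$ probes outputs $C$ with probability*
$$O\big(Qk^2/d^2+\sqrt{k^3/d}\,\big).$$

**Proof:** We may assume that $k^3\le d$ and that $d$ exceeds a large constant. Let $C'=C\setminus\{v\}$, let $H$ be the set of neighbors of $v$, and let $Y=V\setminus(H\cup\{v\})$. By Chebyshev's inequality, $d/2\le|H|\le2d$ except with probability $O(1/d)$. Condition on such an $H$. Then $|Y|\ge3n/4$, and $C'$ is a uniform $(k-1)$-subset of $H$.

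Let $G_0$ join $v$ to $H$, and contain each pair of $V\setminus\{v\}$ independently with probability $q$. It is independent of $C'$, and we obtain $G$ by completing $C'$ to a clique. Let $f_u<k$ be the number of edges that this adds at $u\in C'$.

For $u\in H$, let $X_u$ be the number of neighbors of $u$ in $Y$ in $G_0$. Let $\mathcal E$ be the event that $d/4\le X_u\le2d$ for all $u\in C'$. By Chebyshev's inequality, it fails with probability $O(k/d)$.

*Hiding the clique.* Form $G_1$ from $G_0$ by joining each $u\in C'$ to $f_u$ uniformly chosen non-neighbors in $Y$, and *mark* these edges. On $\mathcal E$, each $u$ has at least $n/2$ non-neighbors to choose from. If some $u$ has fewer than $f_u$, define $G_1$ arbitrarily and order the lists of $G$ separately.

Otherwise, order the lists of $G_1$ at random, and obtain the lists of $G$ as follows. In the list of each $u\in C'$, overwrite the marked entries with the missing clique neighbors in random order. In the lists of vertices of $Y$, delete the marked entries. Whatever the marked edges are, the resulting lists are uniformly ordered.

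A probe has the same answer in $G$ and $G_1$ unless

1. it asks about a pair inside $C'$,
2. it reads a marked entry in the list of some $u\in C'$, or
3. one of its arguments is an endpoint in $Y$ of a marked edge.

Given $G_0$, $C'$ and the lists of $G$, the marked edges are still uniform. So, on $\mathcal E$, the run on $G$ makes a probe of type 3 with probability at most $2Qk^2/(n/2)\le4Qk^2/d^2$. The runs on $G$ and $G_1$ agree until the first probe of one of the three types. It therefore remains to bound the probability of the event $\mathcal D$ that the run on $G_1$ makes a probe of type 1 or 2, or outputs $C$.

*Hiding the degrees.* Consider a second experiment that uses $G_0$ itself, with marks on $f_u$ uniformly chosen edges from each $u\in C'$ to $Y$ (or on all of them, if there are fewer). Condition on $C'$ and on the edges of $G_0$ inside $H$. Given the degrees into $Y$ of the members of $C'$, the marked graphs of the two experiments have the same law. Their total variation distance is thus at most that between $(X_u+f_u)_{u\in C'}$ and $(X_u)_{u\in C'}$.

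Let $y=|Y|$, and let $\mu_i$ be the probability that a $\mathrm{Bin}(y,q)$ variable equals $i$. Then $\mu'_i=(1-q)\mu_i+q\mu_{i-1}$ is the law of $\mathrm{Bin}(y+1,q)$, whose variance is $\sigma^2=(y+1)q(1-q)\ge d/4$. Direct computation gives $\mu_{i-1}-\mu_i=\mu'_i\,(i-(y+1)q)/\sigma^2$. Hence
$$\sum_{i=0}^{y+1}\big(\sqrt{\mu_i}-\sqrt{\mu_{i-1}}\big)^2\le\sum_{i=0}^{y+1}\frac{(\mu_i-\mu_{i-1})^2}{\mu'_i}=\frac1{\sigma^2}\le\frac4d .$$
By the triangle inequality, the corresponding sum for a shift by $f_u$ is at most $4k^2/d$. This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds the total variation distance. So the two experiments are within distance $2\sqrt{k^3/d}$.

*Counting probes.* In the second experiment, fix the ordered lists of $G_0$ and the algorithm's coins. This determines all probes and the output, while $C'$ and the marks remain uniform.

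A given probe has type 1 with probability at most $(2k/d)^2$. A probe of the list of a vertex $u\in H$ with $X_u\ge d/4$ has type 2 with probability at most $(2k/d)(4k/d)$. Any other probe can have type 2 only if $\mathcal E$ fails. The output equals $C$ with probability at most $1/|H|\le2/d$. Therefore
$$\Pr(\mathcal D)\le12Qk^2/d^2+O(k/d)+2\sqrt{k^3/d},$$
and the theorem follows. ■

The degrees in $C$ sum to about $kd$. If $k\le d^{1/3-\zeta}$ for a fixed $\zeta>0$ and $d\to\infty$, then Theorem 11 requires $\Omega(d^2/k^2)$ probes for a constant probability of success. This exceeds $kd$ by a factor $\Omega(d^{3\zeta})$. So the exponent $1/3$ cannot be improved by growing clusters from seeds in time nearly linear in their volume. The theorem does not apply to algorithms that read the entire graph, and whether one of those can beat the cube root in nearly linear time remains open.
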